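\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stack}{\operatorname{stack}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\begin{center}
{\Large \bf The Johnson--Lindenstrauss Bound Fails for Closed-Loop Similarity Matching: A Lower Bound for Multidimensional Scaling of Streaming Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}

Similarity matching models a neural circuit as an online algorithm that answers each stimulus with a low-dimensional output, never revises it, and tries to reproduce the inner products between stimuli. How many output neurons does this task require? In the batch setting, $O(\eps^{-2}\log T)$ dimensions reproduce all similarities among $T$ unit vectors to within $\eps$. Here, we prove that no online algorithm comes close to this bound if it is deterministic, or if its stimuli may depend on its earlier outputs. For small $\eps$ and large $T$, it needs $\exp(c\,\eps^{-1/4})\log T$ dimensions, even when the stream arrives in only two batches. At error $(\log T)^{-5}$ it needs $T^{c}$ dimensions, whereas a polylogarithmic number suffices offline. Below these thresholds it cannot discard even one percent of the input dimensions. The bounds allow arbitrary nonlinearity, memory and computation. For two batches we also show that $\exp(C\eps^{-1/2})\log T$ dimensions are enough, so the dependence on accuracy is a stretched exponential. The proof turns a recent construction for quantum unitary synthesis into a set of stimuli on which any accurate code must be nearly linear.

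\section{Introduction}

A population of sensory neurons is often characterized by which stimuli it treats as similar \citep{kriegeskorte2008}. Such a population works under two constraints. It may have far fewer neurons than its input has channels, and it must respond to each stimulus before it sees the next. Moreover, an animal acts on its responses, so later stimuli can depend on earlier outputs. A theory of sensory coding should say how accurately similarities can be preserved under these conditions.

\citet{pehlevan2015} gave this problem a mathematical form by adapting classical multidimensional scaling (CMDS) to streaming data. Inputs $\mb x_t\in\mathbb R^n$ arrive in sequence, and outputs $\mb y_t\in\mathbb R^m$ are chosen irrevocably with the aim that
\begin{align}\label{aim}
\mb y_s^\top\mb y_t\approx\mb x_s^\top\mb x_t,\qquad 1\le s,t\le T.
\end{align}
From the sum of squared errors in \eqref{aim}, they derived a network with Hebbian and anti-Hebbian synapses. Its behavior on stationary inputs has since been analyzed locally \citep{pehlevan2018} and, in the continuum limit, globally \citep{lipshutz2026}. These results concern one network. They leave open what the best online algorithm can achieve, and hence how much is lost by making outputs irrevocable.

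In the batch setting the answer is known. For unit vectors, every error in \eqref{aim} can be made at most $\eps$ with
\begin{align}\label{JL}
m=O\!\left(\eps^{-2}\log T\right)
\end{align}
\citep{johnson1984}, and this is optimal over a wide range of parameters \citep{larsen2017,alon2017}; see also \citet{jain2026}. A random projection attains \eqref{JL} online as well, but only if the stream is independent of the projection. Linear maps fail on adaptively chosen inputs \citep{hardt2013,bogdanov2025}.

There are reasons to hope that nonlinearity repairs this failure. Terminal embeddings preserve the distances from an arbitrary new point to a given set of $T$ points, in the same dimension \eqref{JL} \citep{mahabadi2018,narayanan2019}. Deterministic online principal component analysis controls the reconstruction error on every stream with a dimension polynomial in $1/\eps$ \citep{boutsidis2015}. Lower bounds for online embeddings \citep{indyk2010,newman2023} use non-Euclidean input or output spaces. When both spaces are Euclidean, we know of no published lower bound on the dimension for general online algorithms beyond the batch bound.

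In this paper, we show that nonlinearity does not help enough. An environment that looks at the outputs just once can force
\begin{align}\label{main}
m\ \ge\ \exp\!\left(c\,\eps^{-1/4}\right)\log T
\end{align}
for all small $\eps$ and large $T$ (Theorem \ref{Th1}). Thus no bound of the form $\mathrm{poly}(1/\eps)\log T$ holds. If the environment may look repeatedly, then error $(\log T)^{-p}$, for any fixed $p>4$, requires a dimension polynomial in $T$ (Theorem \ref{Th2}). A deterministic algorithm can be simulated in advance, so for such an algorithm the bounds hold on a fixed stream.

Our approach is to present stimuli whose mutual similarities force the code to be nearly linear, and then to exploit the kernel of the linear map. Near-isometries of a whole Euclidean ball are known to be nearly linear \citep{kalton2003}. Sampling the whole ball, however, takes exponentially many stimuli, and such a set cannot be compressed even offline. The difficulty is to enforce linearity with few stimuli. For this we use the feedback construction by which \citet{openai2026} solved the unitary synthesis problem of quantum computing.

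Section \ref{secModel} defines the setting. Section \ref{secLin} shows how linearity can be enforced, and Section \ref{secLower} derives the lower bounds. Section \ref{secUpper} gives an algorithm for two batches whose dimension has the form \eqref{main} with exponent $1/2$. Longer proofs are collected in the Appendix.

\section{Online CMDS with a worst-case cost function}\label{secModel}

We write $\Vert\cdot\Vert$ for the Euclidean norm of a vector and the operator norm of a matrix, $\Vert\cdot\Vert_F$ for the Frobenius norm, and $^*$ for the conjugate transpose. Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ are absolute.

An environment presents at most $T$ unit vectors $\mb x_t\in\mathbb R^n$ in a sequence of \emph{rounds}. In each round it reveals a batch of inputs, and the algorithm answers each of them with an output $\mb y_t\in\mathbb R^m$. Outputs cannot be changed afterwards, and the next batch may depend on them. The \emph{error} of a run is
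\begin{align}\label{error}
\max_{s,t}\left|\mb x_s^\top\mb x_t-\mb y_s^\top\mb y_t\right|,
\end{align}
where $s=t$ is allowed. The CMDS strain is the sum of the squares of the same differences. Up to a constant factor in $\eps$, error at most $\eps$ means that every subset of $k$ samples has strain at most $\eps^2k^2$.

\begin{defn}
An environment \emph{forces error above $\eps$} if \eqref{error} exceeds $\eps$ however the outputs are chosen.
\end{defn}

Such an environment defeats randomized algorithms with probability one. It also defeats algorithms that receive less information, for example one input at a time, or only the dissimilarities between the new input and the old ones.

For a linear network the problem is trivial. If $\mb y_t=\mb F_t\mb x_t$, where $\mb F_t$ is known before $\mb x_t$ is chosen, and $m<n$, then an input in the kernel of $\mb F_t$ produces error one. A general algorithm has no kernel. It can recognize such an input and assign it a new output of the correct length. The next section shows how to take this freedom away.

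\section{Matching similarities enforces approximate linearity}\label{secLin}

We proceed in three steps. First, we attach a linear response to each small subspace of stimuli and show that these responses are almost additive (Section \ref{sAdd}). Second, we show that they almost commute with sparse matrices and Fourier transforms (Section \ref{sPrice}). Third, we show that a failure to commute with a general unitary matrix is inherited by a smaller unitary matrix (Section \ref{sDescent}).

Throughout this section we consider a run with error at most $\eps\le10^{-3}$, and we put $\gamma=\sqrt{3\eps}$.

\subsection{Preliminaries}

A subspace of $\mathbb R^n$ is \emph{covered} once the environment has presented an $\eps$-net of its unit sphere. In dimension $d$ this takes at most $(3/\eps)^d$ inputs. For a nonzero $\mb v$ in a covered subspace, let $t$ be the earliest time at which $\mb x_t$ is within $\eps$ of $\mb v/\Vert\mb v\Vert$, and set
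\begin{align*}
f(\mb v)=\Vert\mb v\Vert\,\mb y_t,\qquad f(\mb 0)=\mb 0.
\end{align*}
The map $f$ is measurable and positively homogeneous. Its values on a subspace do not change after that subspace has been covered. For any two vectors in its domain,
\begin{align}\label{inner}
\left|f(\mb v)^\top f(\mb w)-\mb v^\top\mb w\right|\le\gamma^2\Vert\mb v\Vert\Vert\mb w\Vert.
\end{align}
Expanding a squared norm and applying \eqref{inner} gives, for real $c_j$,
\begin{align}\label{relation}
\sum_jc_j\mb v_j=\mb 0\quad\implies\quad\Big\Vert\sum_jc_jf(\mb v_j)\Big\Vert\le\gamma\sum_j|c_j|\Vert\mb v_j\Vert.
\end{align}

Fix an integer $b\ge1$. None of the error estimates below depends on $b$, and this will produce the factor $\log T$ in \eqref{main}. Let $\mb g\in\mathbb C^b$ have independent standard Gaussian real and imaginary parts, and let brackets denote the average over $\mb g$.

\begin{defn}[Probes and responses]
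A \emph{one-block probe} is a matrix $\mb S\in\mathbb C^{b\times n}$. Its subspace is $\{\re(\mb S^*\mb g):\mb g\in\mathbb C^b\}\subseteq\mathbb R^n$, of dimension at most $2b$. When this subspace is covered, the \emph{response} to $\mb S$ is
\begin{align}\label{response}
\Phi(\mb S)=\left<\mb g\,f\!\left(\re(\mb S^*\mb g)\right)^{\!\top}\right>\in\mathbb C^{b\times m}.
\end{align}
A \emph{probe} is a vertical concatenation of one-block probes. It is covered if all their subspaces are, and $\Phi$ acts on it block by block.
\end{defn}

Equation \eqref{response} is the reverse-correlation estimate of a receptive field from Gaussian stimuli. If $f(\mb v)=\mb F\mb v$ were linear, we would have $\Phi(\mb S)=\mb S\mb F^\top$, and $\Phi$ would commute with left multiplication by any matrix. We measure the departure from this by the \emph{defect} and the \emph{relative defect},
\begin{align*}
\Delta(\mb A,\mb S)=\left\Vert\Phi(\mb A\mb S)-\mb A\Phi(\mb S)\right\Vert_F,\qquad
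\delta(\mb A,\mb S)=\Delta(\mb A,\mb S)/\Vert\mb S\Vert_F,
\end{align*}
with $\delta(\mb A,\mb 0)=0$. Here and below, matrices acting on probes are complex and are partitioned into $b\times b$ blocks. The triangle inequality gives
\begin{align}\label{leibniz}
\Delta(\mb A\mb B,\mb S)\le\Delta(\mb A,\mb B\mb S)+\Vert\mb A\Vert\,\Delta(\mb B,\mb S).
\end{align}

\subsection{Additivity and norm of the response}\label{sAdd}

\begin{lem}\label{lemBasic}
Suppose that all probes below are covered.
\begin{enumerate}[label=(\alph*)]
\item If $\mb S=\sum_j\mb A_j\mb S_j$, where the $\mb S_j$ are one-block probes and the $\mb A_j$ are $b\times b$ matrices of norm at most one, then
\begin{align}\label{add}
\Big\Vert\Phi(\mb S)-\sum_j\mb A_j\Phi(\mb S_j)\Big\Vert_F\le2\gamma\sum_j\Vert\mb S_j\Vert_F.
\end{align}
With every $\mb A_j$ equal to the identity, \eqref{add} holds for probes with any number of blocks.
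\item For every probe, $(1-13\gamma)\Vert\mb S\Vert_F\le\Vert\Phi(\mb S)\Vert_F\le(1+\gamma)\Vert\mb S\Vert_F$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix \ref{ABasic}.\end{proof}

Let $\Vert\mb A\Vert\le1$, and let $\mb A$ have at most $q$ block rows and at most $q$ block columns. Applying \eqref{add} to each block row and using the Cauchy--Schwarz inequality, we obtain
\begin{align}\label{trivial}
\delta(\mb A,\mb S)\le2\gamma q
\end{align}
whenever $\mb S$ and $\mb A\mb S$ are covered. Our goal is, in effect, to replace $q$ by $\log^2q$ by covering additional subspaces.

\subsection{Transformations with small defect}\label{sPrice}

\begin{defn}[Price and size]
A matrix $\mb A$ has \emph{price} $p$ and \emph{size} $s$ if, for every probe $\mb S$, there is a list of at most $s$ subspaces of dimension at most $2b$ whose coverage guarantees $\delta(\mb A,\mb S)\le p\gamma$. The list must depend only on $\mb A$ and $\mb S$, and must include the subspaces of $\mb S$ and $\mb A\mb S$.
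\end{defn}

\begin{lem}\label{lemPrice}
Let $\mb A$ have at most $R\ge2$ block rows and at most $R$ block columns. In each of the following cases $\mb A$ has the stated price with size $O(R^2)$.
\begin{enumerate}[label=(\alph*)]
\item If every block row has at most $k$ nonzero blocks, the price is $O(\sqrt k\,\Vert\mb A\Vert\log R)$.
\item If $\mb A$ is a permutation matrix, which need not respect the blocks, the price is $O(\log R)$.
\item If $R$ is a power of two and $\mb A$ is the unitary Fourier matrix of an abelian group of order $R$, tensored with $\mb I_b$, the price is $O(\log R)$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix \ref{APrice}.\end{proof}

\subsection{A large defect passes to a smaller unitary matrix}\label{sDescent}

A general unitary matrix has none of the structure required by Lemma \ref{lemPrice}. To handle it we need two more lemmas. The first finds a large submatrix of small norm. It is a form of a theorem of \citet{kashin1993}.

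\begin{lem}\label{lemSelect}
For every integer $1\le h\le N/2$, every $N\times N$ unitary matrix has an $h\times h$ submatrix, not necessarily principal, of norm at most $\sqrt{8h/N}$.
\end{lem}
\begin{proof}See Appendix \ref{ASelect}.\end{proof}

The second lemma eliminates this submatrix by feeding its outputs back into its inputs. Fix integers $K\ge2$ and $1\le L\le K$, and a number $0<\rho\le1/2$. Let
\begin{align}\label{V}
\mb V=\begin{pmatrix}\mb A&\mb B\\ \mb C&\mb D\end{pmatrix},\qquad\Vert\mb D\Vert\le\rho,
\end{align}
be unitary with $q\times q$ blocks, where $\mb D$ has $r\times r$ blocks and $1\le r<q\le K$. Let $Q$ be the power of two with $K<Q\le2K$. For $j=0,\ldots,L$, let $\zeta_j$ range over the roots of unity of order dividing $Q^{j+1}$. There are $K^{O(L^2)}$ tuples $\zeta=(\zeta_0,\ldots,\zeta_L)$. For each of them put
\begin{align*}
z_i=\prod_{j=0}^L\zeta_j^{\,i^j},\qquad\mb Z=\operatorname{diag}(z_1\mb I_b,\ldots,z_r\mb I_b),
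\end{align*}
and define
\begin{align}\label{feedback}
\mb V_\zeta&=\mb A+\mb B(\mb Z-\mb D)^{-1}\mb C,\nonumber\\
\mb J_\zeta&=\Big[\ \mb I,\ \ \sum_{k=1}^L\mb C^*(\mb Z\mb D^*)^{k-1}\mb Z\ \Big],\qquad
\mb J'_\zeta=\Big[\ \mb I,\ \ \sum_{k=1}^L\mb B(\mb Z^*\mb D)^{k-1}\mb Z^*\ \Big].
\end{align}
For a finite family of matrices, $\stack$ denotes their vertical concatenation divided by the square root of their number. We write $\mb J=\stack_\zeta\mb J_\zeta$, $\mb J'=\stack_\zeta\mb J'_\zeta$ and $\widehat{\mb V}=\bigoplus_\zeta\mb V_\zeta$.

\begin{lem}\label{lemFeedback}
The matrices above have the following properties.
\begin{enumerate}[label=(\alph*)]
\item Each $\mb V_\zeta$ is unitary, and $\Vert\widehat{\mb V}\mb J-\mb J'\mb V\Vert\le4\rho^L$.
\item $(1-\rho^{2L})\mb I\preceq\mb J^*\mb J\preceq\mb I$, and the same holds for $\mb J'$.
\item $\mb J$ and $\mb J'$ have price $O(\log K)$ and size $K^{O(L^2)}$.
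\end{enumerate}
\end{lem}
\begin{proof}See Appendix \ref{AFeedback}.\end{proof}

\begin{rmk}
The matrix $\mb V_\zeta$ is the classical transfer function of a unitary system. Up to notation, the maps $\mb J$ and $\mb J'$, the power-sum phases, parts (a) and (b), and the sparsity of the Fourier coefficients used in (c) are due to \citet{openai2026} in the case $b=1$. We give full proofs because we need a block version, with a separate estimate for each degree $k$.
\end{rmk}

These two lemmas combine into the main step of the argument.

\begin{lem}\label{lemDescent}
Let $\mb U$ be unitary with $q\times q$ blocks, where $8\rho^{-2}\le q\le K$, and let $\mb S$ be a probe with $q$ blocks. From $(\mb U,\mb S)$ alone one can construct a list of $K^{O(L^2)}$ subspaces of dimension at most $2b$, and $K^{O(L^2)}$ pairs $(\mb V_\zeta,\mb S_\zeta)$, called children, with the following properties. Each $\mb V_\zeta$ is unitary with at most $(1-\rho^2/16)q$ block rows. The list includes the subspaces of $\mb S$, $\mb U\mb S$, $\mb S_\zeta$ and $\mb V_\zeta\mb S_\zeta$. If the list is covered, then
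\begin{align}\label{descent}
\delta(\mb U,\mb S)\le\max_\zeta\delta(\mb V_\zeta,\mb S_\zeta)+O\!\left(\gamma\log K+\rho^L\right).
\end{align}
\end{lem}

\begin{proof}
Let $r=\lfloor\rho^2q/8\rfloor\ge\rho^2q/16$. By Lemma \ref{lemSelect} with $N=qb$ and $h=rb$, we can write $\mb U=\boldsymbol\Pi_1\mb V\boldsymbol\Pi_2$, where $\boldsymbol\Pi_1,\boldsymbol\Pi_2$ are permutation matrices and $\mb V$ is as in \eqref{V}. Put $\mb S'=\boldsymbol\Pi_2\mb S$ and $\mb S_\zeta=\mb J_\zeta\mb S'$.

We take the lists that Lemmas \ref{lemPrice}(b) and \ref{lemFeedback}(c) provide for the four pairs
\begin{align*}
(\boldsymbol\Pi_2,\mb S),\qquad(\boldsymbol\Pi_1,\mb V\mb S'),\qquad(\mb J,\mb S'),\qquad(\mb J',\mb V\mb S'),
\end{align*}
and add the subspaces of $\widehat{\mb V}\mb J\mb S'$ and of $(\mb J'\mb V-\widehat{\mb V}\mb J)\mb S'$.

The claim is trivial for $\mb S=\mb 0$, so by homogeneity assume $\Vert\mb S\Vert_F=1$. Let $\eta=\gamma\log K+\rho^L$ and $\mb E=\Phi(\mb V\mb S')-\mb V\Phi(\mb S')$. Two applications of \eqref{leibniz} give $\delta(\mb U,\mb S)\le\Vert\mb E\Vert_F+O(\eta)$. By Lemma \ref{lemBasic}(b), $\Vert\mb E\Vert_F\le3$. Hence Lemma \ref{lemFeedback}(b) gives $\Vert\mb E\Vert_F\le\Vert\mb J'\mb E\Vert_F+3\rho^L$.

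Write $\approx$ for equality up to $O(\eta)$ in Frobenius norm. The two terms of $\mb J'\mb E$ satisfy
\begin{align*}
\mb J'\Phi(\mb V\mb S')&\approx\Phi(\mb J'\mb V\mb S')&&\text{(Lemma \ref{lemFeedback}(c))}\\
&\approx\Phi(\widehat{\mb V}\mb J\mb S')+\Phi\big((\mb J'\mb V-\widehat{\mb V}\mb J)\mb S'\big)&&\text{(Lemma \ref{lemBasic}(a))}\\
&\approx\Phi(\widehat{\mb V}\mb J\mb S'),&&\text{(Lemmas \ref{lemBasic}(b), \ref{lemFeedback}(a))}\\
\mb J'\mb V\Phi(\mb S')&\approx\widehat{\mb V}\mb J\Phi(\mb S')&&\text{(Lemmas \ref{lemBasic}(b), \ref{lemFeedback}(a))}\\
&\approx\widehat{\mb V}\Phi(\mb J\mb S').&&\text{(Lemma \ref{lemFeedback}(c))}
\end{align*}
Therefore $\delta(\mb U,\mb S)\le\Delta(\widehat{\mb V},\mb J\mb S')+O(\eta)$. By homogeneity, $\Delta(\widehat{\mb V},\mb J\mb S')^2$ is the average over $\zeta$ of $\delta(\mb V_\zeta,\mb S_\zeta)^2\Vert\mb S_\zeta\Vert_F^2$. The average of $\Vert\mb S_\zeta\Vert_F^2$ is $\Vert\mb J\mb S'\Vert_F^2\le1$, and \eqref{descent} follows.
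\end{proof}

\section{Irrevocable outputs require a large dimension}\label{secLower}

We can now describe the environment. It first measures the responses on a few coordinate subspaces. It then reflects the directions that these responses miss. The reflection leaves the measured responses unchanged but moves the stimuli, so it has a large defect. Lemma \ref{lemDescent} passes this defect down to a matrix small enough to contradict \eqref{trivial}.

\subsection{Construction of the environment}

\begin{lem}\label{lemMaster}
There is an absolute constant $C$ with the following property. Let $0<\eps\le10^{-3}$, let $b,K,L,\rho$ be as above, and suppose that
\begin{align}\label{condition}
C\ell\left(\sqrt\eps\,\log K+\rho^L\right)<1,\qquad\text{where}\quad\ell=\lceil16\rho^{-2}\log K\rceil.
\end{align}
If $n\le Kb$ and $m\le0.99\,n$, then error above $\eps$ can be forced
\begin{enumerate}[label=(\roman*)]
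\item in two rounds, with at most $(3/\eps)^{2b}K^{CL^2\ell}$ inputs;
\item in at most $\ell+2$ rounds, with at most $(3/\eps)^{2b}K^{CL^2}$ inputs.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mb S_0$ be the $Kb\times n$ probe consisting of $\mb I_n$ followed by zero rows. In the first round the environment covers $\mb S_0$. This determines $\Phi(\mb S_0)$, a matrix of rank at most $m$. Let $\mb P$ be the orthogonal projection of $\mathbb C^{Kb}$ onto the orthogonal complement of its column space, and put $\mb U_0=\mb I-2\mb P$. Then
\begin{align}\label{root}
\mb U_0\Phi(\mb S_0)=\Phi(\mb S_0),\qquad\Vert\mb P\mb S_0\Vert_F^2=n-\Vert(\mb I-\mb P)\mb S_0\Vert_F^2\ge n-m\ge\frac n{100}.
\end{align}

Build a tree with root $(\mb U_0,\mb S_0)$ by applying Lemma \ref{lemDescent} to every pair that has at least $8\rho^{-2}$ blocks. The tree and its lists depend only on $\mb P$. Each step multiplies the number of blocks by at most $1-\rho^2/16$, so the depth is at most $\min(\ell,K)$.

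In version (i), the second round covers $\mb U_0\mb S_0$, $\mb P\mb S_0$ and the lists of all internal nodes. These are $K^{O(L^2\ell)}$ subspaces. In version (ii), the second round covers $\mb U_0\mb S_0$ and $\mb P\mb S_0$. Each later round covers the list of the current node, starting at the root, after which the environment moves to a child with the largest relative defect. This uses $K^{O(L^2)}$ subspaces in total. In both versions each subspace takes at most $(3/\eps)^{2b}$ inputs.

Suppose that the run has error at most $\eps$. Apply Lemma \ref{lemBasic} to the identity $\mb S_0=\mb U_0\mb S_0+2\mb P\mb S_0$. Together with \eqref{root}, it gives
\begin{align*}
\Delta(\mb U_0,\mb S_0)=\Vert\Phi(\mb U_0\mb S_0)-\Phi(\mb S_0)\Vert_F
&\ge2(1-13\gamma)\Vert\mb P\mb S_0\Vert_F-6\gamma\sqrt n\\
&\ge\left(\tfrac15-32\gamma\right)\sqrt n.
\end{align*}
Now follow the children with the largest relative defect down to a leaf. In both versions, all lists along this path are covered. At the leaf, \eqref{trivial} bounds the relative defect by $16\gamma\rho^{-2}$. Summing \eqref{descent} along the path yields
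\begin{align*}
\tfrac15\le32\gamma+16\gamma\rho^{-2}+O\!\left(\ell(\gamma\log K+\rho^L)\right)=O\!\left(\ell(\sqrt\eps\,\log K+\rho^L)\right).
\end{align*}
For a sufficiently large $C$ this contradicts \eqref{condition}.
\end{proof}

\subsection{Two rounds require a dimension superpolynomial in the accuracy}

Our main result follows by choosing the parameters in version (i).

\begin{Th}\label{Th1}
There are absolute constants $c,\eps_0>0$ such that the following holds. Let $0<\eps\le\eps_0$ and $\log T\ge\eps^{-1/2}\log^2(1/\eps)$. If
\begin{align*}
n\le\exp\!\left(c\,\eps^{-1/4}\right)\log T\qquad\text{and}\qquad m\le0.99\,n,
\end{align*}
then an environment with two rounds and at most $T$ inputs forces error above $\eps$.
\end{Th}

\begin{proof}
For a small absolute constant $c_1>0$, set
\begin{align*}
K=\left\lfloor e^{c_1\eps^{-1/4}}\right\rfloor,\quad\rho=\tfrac12,\quad L=\lceil2\log_2\log K\rceil,\quad b=\left\lfloor\frac{\log T}{4\log(3/\eps)}\right\rfloor.
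\end{align*}
We choose $c_1$ first and $\eps_0$ afterwards, so that $K$ is large, $1\le L\le K$ and $b\ge1$. Then $\ell=O(\log K)$ and $\rho^L\le(\log K)^{-2}$. The left side of \eqref{condition} is $O(c_1^2+1/\log K)$, which is less than one.

The choice of $b$ gives $(3/\eps)^{2b}\le\sqrt T$. Also,
\begin{align*}
CL^2\ell\log K=O\!\left(c_1^2\,\eps^{-1/2}\log^2(1/\eps)\right)\le\tfrac12\log T.
\end{align*}
Hence Lemma \ref{lemMaster}(i) uses at most $T$ inputs. Finally, for small $\eps$,
\begin{align*}
Kb\ge\frac{K\log T}{8\log(3/\eps)}\ge\exp\!\left(\tfrac12c_1\eps^{-1/4}\right)\log T,
\end{align*}
so the theorem holds with $c=c_1/2$.
\end{proof}

If the input dimension exceeds the threshold in Theorem \ref{Th1}, the environment can restrict itself to a subspace. This gives \eqref{main}, with a smaller $c$.

\begin{rmk}
The proof uses $m$ only through the rank of $\Phi(\mb S_0)$. The conclusion therefore persists if the algorithm may recruit any number of new output neurons in the second round.
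\end{rmk}

\subsection{Repeated feedback requires a dimension polynomial in the stream length}

Version (ii) explores a single branch of the tree. This shortens the stream enough to separate a polynomial online dimension from a polylogarithmic batch dimension.

\begin{Th}\label{Th2}
For every $p>4$ there is $c_p>0$ such that the following holds for all sufficiently large $T$. If $n\le T^{c_p}$ and $m\le0.99\,n$, then an environment with at most $T$ inputs forces error above $(\log T)^{-p}$.
\end{Th}

\begin{proof}
Let $a=(p-4)/4$ and $\eps=(\log T)^{-p}$, and set
\begin{align*}
L=\lceil2+4/a\rceil,\quad c_p=\frac1{2CL^2},\quad K=\lfloor T^{c_p}\rfloor,\quad\rho=(\log K)^{-a/2},\quad b=1.
\end{align*}
For large $T$ these parameters are admissible, and $\ell=O((\log K)^{1+a})$. Thus $\ell\sqrt\eps\log K=O((\log T)^{-a})$ and $\ell\rho^L=O(1/\log K)$, so \eqref{condition} holds. Lemma \ref{lemMaster}(ii) uses at most $9(\log T)^{2p}\sqrt T\le T$ inputs.
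\end{proof}

By \eqref{JL}, the very same stream could be embedded in hindsight, with error at most $(\log T)^{-p}$, in $O((\log T)^{2p+1})$ dimensions.

Both theorems also apply to the usual formulation of the Johnson--Lindenstrauss lemma in terms of distances.

\begin{cor}
Theorems \ref{Th1} and \ref{Th2} remain true, with other constants, if the inputs are arbitrary points of $\mathbb R^n$ and error at most $\eps$ is taken to mean that all pairwise distances are preserved within a factor $1\pm\eps$.
\end{cor}

\begin{proof}
Add the origin to the first round and subtract its output from all outputs. Squared distances are preserved within a factor $1\pm3\eps$. By polarization, inner products of unit inputs are then preserved within $\frac12\cdot3\eps(1+1+4)=9\eps$. Apply Theorem \ref{Th1} with $9\eps$, or Theorem \ref{Th2} with an exponent strictly between $4$ and $p$, to the remaining $T-1$ inputs.
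\end{proof}

\section{A stretched exponential dimension suffices for two rounds}\label{secUpper}

Could the cost of a single look at the outputs be much larger than Theorem \ref{Th1} shows? Here we prove that only the exponent of $\eps$ can be improved. The algorithm splits each new input into a familiar part, which is a combination of old inputs with bounded coefficient sum, and a novel part. The familiar part is encoded by the old projection and the novel part by a new one. The split is spread over many scales by a slow rotation. This device is the logarithmic spiral that appears in \citet{kalton1979} and in the one-dimensional extension theorem of \citet{mahabadi2018}.

Let $\mathcal K$ be the convex hull of the first-round inputs and their negatives, and let $\Vert\mb v\Vert_{\mathcal K}=\inf\{c>0:\mb v\in c\mathcal K\}$.

\begin{lem}\label{lemSplit}
For $0<\lambda<1$ and an integer $H\ge1$, one can assign to each unit vector $\mb x$ two vectors $\mb x_{\rm old}$ and $\mb x_{\rm new}$ such that $\Vert\mb x_{\rm old}\Vert_{\mathcal K}\le2^H/\lambda$ and, for all unit $\mb x,\mb x'$,
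\begin{align*}
\mb x_{\rm old}^\top\mb x'_{\rm old}+\mb x_{\rm new}^\top\mb x'_{\rm new}=\mb x^\top\mb x'+O(H^{-2}).
\end{align*}
If $\mb x$ is a first-round input, then $\mb x-\mb x_{\rm old}$ and $\mb x_{\rm new}$ are multiples of $\mb x$ of norm at most $\lambda$.
\end{lem}
\begin{proof}See Appendix \ref{ASplit}.\end{proof}

\begin{Th}\label{Th3}
There is an absolute constant $C$ such that, for $0<\eps\le1/2$, $T\ge2$ and any $n$, a deterministic algorithm with $m\le\exp(C\eps^{-1/2})\log T$ has error at most $\eps$ against every environment with two rounds and at most $T$ inputs.
\end{Th}

\begin{proof}
Let $H$ be a sufficiently large integer of order $\eps^{-1/2}$, let $\lambda$ be a sufficiently small constant times $\eps^2$, and put $\xi=\lambda^34^{-H}$. Take $m$ of order $\xi^{-2}\log T$, with a large constant. This is within the claimed bound.

In the first round, choose a matrix $\mb G$ that preserves all inner products of the inputs within $\xi$, and output $\mb G\mb x$. A Gaussian matrix with entries of variance $1/m$ does so with positive probability. By the bound on $\Vert\mb x_{\rm old}\Vert_{\mathcal K}$, the matrix $\mb G$ preserves the inner products of all vectors $\mb x_{\rm old}$ within $\lambda$, whatever the second round contains.

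After seeing the second round, choose $\mb G'$ that preserves the inner products of the vectors $\mb x_{\rm new}$ within $\lambda$ and satisfies $|(\mb G'\mb x_{\rm new})^\top\mb G\mb x'_{\rm old}|\le\lambda$, for all inputs $\mb x,\mb x'$ of both rounds. These are $O(T^2)$ conditions on vectors of bounded norm, so a new Gaussian matrix again succeeds with positive probability. Output $\mb G\mb x_{\rm old}+\mb G'\mb x_{\rm new}$.

If this formula were used in both rounds, the error would be at most $4\lambda+O(H^{-2})$. On a first-round input it differs from the actual output $\mb G\mb x$ by $O(\sqrt\lambda)$. The error is therefore $O(\sqrt\lambda+H^{-2})\le\eps$. Fixing a rule for choosing $\mb G$ and $\mb G'$ makes the algorithm deterministic.
\end{proof}

\section{Discussion}

We have shown that irrevocability changes the number of neurons needed to preserve similarities. With hindsight, or with stimuli independent of the code, the number grows as $\eps^{-2}\log T$. After a single round of feedback, it lies between $\exp(c\eps^{-1/4})\log T$ and $\exp(C\eps^{-1/2})\log T$ for small $\eps$ and large $T$ and $n$. The obstacle comes from the streaming formulation itself, and no choice of architecture or learning rule removes it.

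The closest positive result is the terminal embedding theorem of \citet{narayanan2019}. In our language, it preserves every pair that contains a first-round input, in the dimension \eqref{JL}. Pairs within the second round, taken alone, can be preserved by a new projection in the same dimension. Theorem \ref{Th1} shows that meeting both demands with the same outputs is far more expensive. The closest negative results are the attack on linear sketches of \citet{hardt2013} and the logarithmic lower bound of \citet{mahabadi2018} for extending a particular near-isometry of the line. The former assumes linearity. The latter lets the adversary choose the initial map, whereas here the algorithm chooses it.

Our proof depends on the feedback construction of \citet{openai2026}, for which a version with fewer quantum queries has since appeared (arXiv:2612.20543). What we add is its use in geometry. Each sparse step of the construction becomes a set of short linear relations among stimuli, and an accurate code must respect these relations on average. Gaussian responses on blocks supply the factor $\log T$, and the adaptive choice of a single branch supplies the polynomial bound of Theorem \ref{Th2}.

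The results have limitations. We have not determined the exponent for two rounds, which lies between $1/4$ and $1/2$. The gap corresponds to the $O(\log K)$ applications of Lemma \ref{lemDescent}, each with price $O(\log K)$. For fixed $\eps$, our lower bound remains a constant multiple of $\log T$. It concerns the worst pair of stimuli in an adversarial stream, so it does not limit the average strain on stationary inputs, where Hebbian/anti-Hebbian networks perform well. The algorithm of Section \ref{secUpper} stores its inputs and is not proposed as a neural circuit.

Finally, the bounds identify the choices available to a system that must preserve all similarities accurately in an arbitrary environment. It can use many neurons, keep its code independent of its future stimuli, or revise the representations that it has already formed.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lemBasic}}\label{ABasic}

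For a vector-valued function $h$ of $\mb g$, write $\Vert h\Vert_2^2=\left<\Vert h(\mb g)\Vert^2\right>$. The $2b$ real coordinates of $\mb g$ are orthonormal, so Bessel's inequality gives $\Vert\left<\mb g\,h^\top\right>\Vert_F\le\Vert h\Vert_2$. Also, $\Vert\re(\mb S^*\mb g)\Vert_2=\Vert\mb S\Vert_F$.

\begin{proof}[Proof of (a)]
If $\mb W$ is a $b\times b$ unitary matrix, then $\mb W\mb S_j$ has the same subspace as $\mb S_j$. Since $\mb W^*\mb g$ is distributed as $\mb g$, we have $\Phi(\mb W\mb S_j)=\mb W\Phi(\mb S_j)$ exactly. Writing each singular value as the average of two complex numbers of modulus one, we get $\mb A_j=(\mb W_j+\mb W_j')/2$ with $\mb W_j,\mb W_j'$ unitary. For every $\mb g$,
\begin{align*}
\re(\mb S^*\mb g)-\frac12\sum_j\Big[\re\big((\mb W_j\mb S_j)^*\mb g\big)+\re\big((\mb W'_j\mb S_j)^*\mb g\big)\Big]=\mb 0.
\end{align*}
Apply \eqref{relation} to this identity, and then the inequalities of Minkowski and Bessel. The left side of \eqref{add} is at most $\gamma(\Vert\mb S\Vert_F+\sum_j\Vert\mb S_j\Vert_F)\le2\gamma\sum_j\Vert\mb S_j\Vert_F$. For a sum of probes with several blocks, apply this bound to each block and use Minkowski's inequality over the blocks.
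\end{proof}

\begin{proof}[Proof of (b)]
It suffices to treat one block. We use the Gaussian linearity test, as in \citet{khot2013}. Let $h(\mb g)=f(\re(\mb S^*\mb g))$, and let $h=\sum_{k\ge0}h_k$ be its Hermite expansion by degree. Then $\Vert\Phi(\mb S)\Vert_F=\Vert h_1\Vert_2$. By \eqref{inner}, $\Vert h\Vert_2$ lies between $(1-\gamma)\Vert\mb S\Vert_F$ and $(1+\gamma)\Vert\mb S\Vert_F$, which proves the upper bound.

Let $\mb g'$ be an independent copy of $\mb g$. By \eqref{relation}, the function
\begin{align*}
h\!\left(\frac{\mb g+\mb g'}{\sqrt2}\right)-\frac{h(\mb g)+h(\mb g')}{\sqrt2}
\end{align*}
has $L^2$ norm at most $(1+\sqrt2)\gamma\Vert\mb S\Vert_F$. Its average over $\mb g'$ has no larger norm, and equals
\begin{align*}
(1-\sqrt2)\,h_0+\sum_{k\ge2}\left(2^{-k/2}-2^{-1/2}\right)h_k.
\end{align*}
Every coefficient here has modulus at least $(\sqrt2-1)/2$. By orthogonality, $\Vert h-h_1\Vert_2\le2(1+\sqrt2)^2\gamma\Vert\mb S\Vert_F\le12\gamma\Vert\mb S\Vert_F$. The lower bound follows.
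\end{proof}

\subsection{Proof of Lemma \ref{lemPrice}}\label{APrice}

We first record how prices combine. In rules 2--4 the new list is the union of the lists for the constituents. In rule 5 we also add the subspaces of the sum.
\begin{enumerate}
\item A matrix that permutes or deletes whole blocks has price zero. A matrix of norm at most one with at most two block rows and two block columns has price $4$, by \eqref{trivial}. In both cases the list consists of the subspaces of the input and output probes.
\item If $\mb A$ has price $p$ and $t\ge0$, then $t\mb A$ has price $tp$, by homogeneity.
\item If $\mb A$ and $\mb B$ have prices $p$ and $p'$, then $\mb A\mb B$ has price $p\Vert\mb B\Vert+\Vert\mb A\Vert p'$, by \eqref{leibniz}.
\item If every member of a family has price $p$, so do its direct sum and its $\stack$. Squared defects add in the first case and average in the second.
\item If $\mb A_k$ has price $p_k$, then $\sum_k\mb A_k$ has price $\sum_k(p_k+2\Vert\mb A_k\Vert)$, by Lemma \ref{lemBasic}(a).
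\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lemPrice}]
Consider a single block column of norm at most one, with at most $R$ blocks. Split it into two nearly equal parts $\mb M_1,\mb M_2$, with polar decompositions $\mb M_i=\mb W_i|\mb M_i|$. Then
\begin{align*}
\begin{pmatrix}\mb M_1\\ \mb M_2\end{pmatrix}
=\begin{pmatrix}\mb W_1&\mb 0\\ \mb 0&\mb W_2\end{pmatrix}
\begin{pmatrix}|\mb M_1|\\ |\mb M_2|\end{pmatrix}.
\end{align*}
The last factor has two blocks and norm at most one. The $\mb W_i$ are shorter block columns of norm at most one. By induction, the column has price $O(\log R)$ and size $O(R)$. The adjoint factorization gives the same bounds for a block row.

For (a) and (b), we factor $\mb A$ into three maps. The first sends each input block $\mb S_j$ to the family $(\mb A_{ij}\mb S_j)_i$. It is the direct sum of the block columns of $\mb A$, so it has norm at most $\Vert\mb A\Vert$ and price $O(\Vert\mb A\Vert\log R)$. The second regroups these blocks by $i$ and has price zero. The third applies to group $i$ a block row $(\mb R_{ij})_j$ satisfying $\mb R_{ij}\mb A_{ij}=\mb A_{ij}$.

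In case (a), take $\mb R_{ij}=\mb I_b$ when $\mb A_{ij}\ne\mb 0$, and zero otherwise. Each row then has norm at most $\sqrt k$. In case (b), take $\mb R_{ij}=\mb A_{ij}\mb A_{ij}^*$. For fixed $i$ these are coordinate projections that sum to $\mb I_b$, so each row has norm one. Rule 3 gives the stated prices, and the size is $O(R^2)$.

For (c), the fast Fourier transform \citep{cooley1965}, applied to each cyclic factor of the group, writes $\mb A$ as a product of $\log_2R$ layers separated by permutations of blocks. Each layer is a direct sum of unitary matrices with $2\times2$ blocks. The price is $4\log_2R$ and the size is $O(R\log R)$.
\end{proof}

\subsection{Proof of Lemma \ref{lemSelect}}\label{ASelect}

\begin{proof}
We use the barrier method of \citet{batson2012}. Fix any $h$ rows, and let $\mb a_1,\ldots,\mb a_N\in\mathbb C^h$ be the columns restricted to these rows. Then $\sum_j\mb a_j\mb a_j^*=\mb I$. We select columns one at a time. Let $\mb M$ be the sum of $\mb a_j\mb a_j^*$ over the selected columns. We maintain a number $u$ such that
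\begin{align*}
\mb M\prec u\mb I,\qquad\phi:=\Tr(u\mb I-\mb M)^{-1}\le N/4.
\end{align*}
Initially $\mb M=\mb 0$ and $u=4h/N$.

Put $u'=u+4/N$, $\mb R=(u'\mb I-\mb M)^{-1}$ and $\phi'=\Tr\mb R$. The resolvent identity gives $\phi-\phi'\ge(4/N)\Tr\mb R^2$. Hence the nonnegative numbers
\begin{align*}
w_j=\frac{\mb a_j^*\mb R^2\mb a_j}{\phi-\phi'}+\mb a_j^*\mb R\mb a_j
\end{align*}
sum to at most $N/2$. More than $N/2$ columns are still unselected, so one of them has $w_j\le1$. For this column $\mb a_j^*\mb R\mb a_j<1$, and therefore $\mb M+\mb a_j\mb a_j^*\prec u'\mb I$. By the Sherman--Morrison formula,
\begin{align*}
\Tr(u'\mb I-\mb M-\mb a_j\mb a_j^*)^{-1}=\phi'+\frac{\mb a_j^*\mb R^2\mb a_j}{1-\mb a_j^*\mb R\mb a_j}\le\phi.
\end{align*}
We select this column and replace $u$ by $u'$. After $h$ steps, $\mb M\prec(8h/N)\mb I$.
\end{proof}

\subsection{Proof of Lemma \ref{lemFeedback}}\label{AFeedback}

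Unitarity of $\mb V$ gives
\begin{align}\label{unitary}
\mb A\mb C^*=-\mb B\mb D^*,\qquad\mb C\mb C^*=\mb I-\mb D\mb D^*,\qquad\mb B^*\mb B=\mb I-\mb D^*\mb D.
\end{align}

\begin{proof}[Proof of (a)]
Given $\mb u$, let $\mb w=(\mb Z-\mb D)^{-1}\mb C\mb u$. Then $\mb V$ maps $(\mb u,\mb w)$ to $(\mb V_\zeta\mb u,\mb Z\mb w)$. Comparing norms shows that $\mb V_\zeta$ is unitary.

If the sums in \eqref{feedback} are extended to infinity, they give
\begin{align*}
\bar{\mb J}_\zeta=\left[\,\mb I,\ \mb C^*(\mb I-\mb Z\mb D^*)^{-1}\mb Z\,\right],\qquad
\bar{\mb J}'_\zeta=\left[\,\mb I,\ \mb B(\mb Z-\mb D)^{-1}\,\right].
\end{align*}
From \eqref{unitary},
\begin{align*}
\mb V_\zeta\mb C^*=-\mb B\mb D^*+\mb B(\mb Z-\mb D)^{-1}(\mb I-\mb D\mb D^*)=\mb B(\mb Z-\mb D)^{-1}(\mb I-\mb Z\mb D^*).
\end{align*}
It follows that
\begin{align*}
\mb V_\zeta\bar{\mb J}_\zeta=\left[\,\mb V_\zeta,\ \mb B(\mb Z-\mb D)^{-1}\mb Z\,\right]=\bar{\mb J}'_\zeta\mb V.
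\end{align*}
Each truncation changes the matrix by at most $\sum_{k>L}\rho^{k-1}\le2\rho^L$ in norm. Thus $\Vert\mb V_\zeta\mb J_\zeta-\mb J'_\zeta\mb V\Vert\le4\rho^L$ for every $\zeta$, and the same bound holds for the stack.
\end{proof}

\begin{proof}[Proof of (b)]
The $k$th term of $\mb J_\zeta$ is proportional to $\zeta_0^k$, and the identity block has degree zero. Since $L<Q$, terms of different degrees are orthogonal under averaging over $\zeta_0$. For an input $(\mb u,\mb w)$, put $\mb w_k=(\mb Z\mb D^*)^{k-1}\mb Z\mb w$. By \eqref{unitary},
\begin{align*}
\Vert\mb C^*\mb w_k\Vert^2=\Vert\mb w_k\Vert^2-\Vert\mb w_{k+1}\Vert^2.
\end{align*}
The sum over $k$ telescopes. Hence $\Vert\mb J(\mb u,\mb w)\Vert^2$ equals $\Vert\mb u\Vert^2+\Vert\mb w\Vert^2$ minus the average of $\Vert\mb w_{L+1}\Vert^2$, which is at most $\rho^{2L}\Vert\mb w\Vert^2$. For $\mb J'$, use $\mb w_k=(\mb Z^*\mb D)^{k-1}\mb Z^*\mb w$ and the last identity in \eqref{unitary}.
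\end{proof}

\begin{proof}[Proof of (c)]
Write $\mb J=\sum_{k=0}^L\mb J^{(k)}$, where
\begin{align*}
\mb J^{(0)}=\stack_\zeta[\,\mb I,\ \mb 0\,],\qquad\mb J^{(k)}=\stack_\zeta\left[\,\mb 0,\ \mb C^*(\mb Z\mb D^*)^{k-1}\mb Z\,\right].
\end{align*}
The first term has norm one and price zero. Fix $k\ge1$ and expand
\begin{align*}
\left[\,\mb 0,\ \mb C^*(\mb Z\mb D^*)^{k-1}\mb Z\,\right]=\sum_\alpha\mb M_\alpha\prod_{i\in\alpha}z_i,
\end{align*}
where $\alpha$ ranges over the multisets of size $k$ in $\{1,\ldots,r\}$. The rightmost factor $\mb Z$ multiplies the $i$th of the last $r$ block columns by $z_i$. That column of $\mb M_\alpha$ therefore vanishes unless $i\in\alpha$. So $\mb M_\alpha$ has at most $k$ nonzero block columns.

We have $\prod_{i\in\alpha}z_i=\prod_{j=0}^L\zeta_j^{\,s_j(\alpha)}$, where $s_j(\alpha)=\sum_{i\in\alpha}i^j\le K^{j+1}<Q^{j+1}$. By Newton's identities, the integers $s_1(\alpha),\ldots,s_k(\alpha)$ determine $\alpha$. Distinct multisets thus give distinct characters of the group of tuples $(\zeta_1,\ldots,\zeta_k)$. The order of this group is a power of two and is $K^{O(k^2)}$.

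Freeze $\zeta_0,\zeta_{k+1},\ldots,\zeta_L$, and stack over $\zeta_1,\ldots,\zeta_k$ only. Up to a permutation of blocks, the result is a product $\mb W\mb M$. Here $\mb W$ is a direct sum of $q-r$ Fourier matrices as in Lemma \ref{lemPrice}(c). The matrix $\mb M$ is a vertical concatenation of the $\mb M_\alpha$, multiplied by phases, and of zero matrices for the unused characters. It has $K^{O(k^2)}$ block rows, each with at most $k$ nonzero blocks. Because $\mb W$ is unitary, $\Vert\mb M\Vert=\Vert\mb W\mb M\Vert\le\rho^{k-1}$.

By Lemma \ref{lemPrice} and rule 3 of Appendix \ref{APrice}, $\mb W\mb M$ has price $O(k^{5/2}\rho^{k-1}\log K)$ and size $K^{O(k^2)}$. By rule 4, stacking over the frozen variables keeps this price, and the size becomes $K^{O(L^2)}$. Since $\Vert\mb J^{(k)}\Vert\le\rho^{k-1}$ and $\sum_kk^{5/2}2^{1-k}<\infty$, rule 5 shows that $\mb J$ has price $O(\log K)$ and size $K^{O(L^2)}$.

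The argument for $\mb J'$ is the same with conjugate characters, because its terms end with the factor $\mb Z^*$.
\end{proof}

\subsection{Proof of Lemma \ref{lemSplit}}\label{ASplit}

\begin{proof}
Let $\lambda_k=2^{-k}\lambda$, and let
\begin{align*}
e_k=\min_{\mb p}\ \tfrac12\Vert\mb x-\mb p\Vert^2+\lambda_k\Vert\mb p\Vert_{\mathcal K}.
\end{align*}
For $1\le k\le H$, let $\mb p_k$ be the minimizer and put $a_k=\lambda_k\Vert\mb p_k\Vert_{\mathcal K}$. Optimality gives $|(\mb x-\mb p_k)^\top\mb v|\le\lambda_k$ for all $\mb v\in\mathcal K$. Using $\mb p_k$ as a candidate for $e_{k+1}$ gives $e_{k+1}\le e_k-a_k/2$. Since $0\le e_k\le1/2$, we obtain $\sum_ka_k\le1$.

Set $\mb p_0=\mb 0$, $a_0=0$ and $\mb p_{H+1}=\mb x$. For $0\le k\le H$, let $\mb u_k=\mb p_{k+1}-\mb p_k$ and $\theta_k=\pi k/(2H)$. Then $\sum_k\mb u_k=\mb x$. Define
\begin{align*}
\mb x_{\rm old}=\sum_{k=0}^H\mb u_k\cos\theta_k,\qquad\mb x_{\rm new}=\sum_{k=0}^H\mb u_k\sin\theta_k.
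\end{align*}
Summation by parts shows that $\mb x_{\rm old}$ is a convex combination of $\mb p_1,\ldots,\mb p_H$, and that $\mb x_{\rm new}$ is a convex combination of $\mb x-\mb p_1,\ldots,\mb x-\mb p_H$. In particular, $\Vert\mb x_{\rm old}\Vert_{\mathcal K}\le1/\lambda_H$.

If $\mb x$ is a first-round input, then $\Vert\mb x\Vert_{\mathcal K}=1$, while $\Vert\cdot\Vert_{\mathcal K}\ge\Vert\cdot\Vert$ everywhere. Hence $\mb p_k=(1-\lambda_k)\mb x$, which proves the last claim of the lemma.

Let primes refer to a second unit vector $\mb x'$. For $0\le k<j\le H$, we have $\Vert\mb u_k\Vert_{\mathcal K}\le(a_k+a_{k+1})/\lambda_{k+1}$, and $|\mb v^\top\mb u'_j|\le2\lambda_j$ for $\mb v\in\mathcal K$. Therefore
\begin{align*}
|\mb u_k^\top\mb u'_j|\le4\cdot2^{k-j}(a_k+a_{k+1}),
\end{align*}
and a symmetric bound holds for $k>j$. Finally,
\begin{align*}
\mb x^\top\mb x'-\mb x_{\rm old}^\top\mb x'_{\rm old}-\mb x_{\rm new}^\top\mb x'_{\rm new}=\sum_{k,j}\big(1-\cos(\theta_k-\theta_j)\big)\,\mb u_k^\top\mb u'_j.
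\end{align*}
Each coefficient is at most $\pi^2(k-j)^2/(8H^2)$. Since $\sum_{d\ge1}d^22^{-d}$ is finite and the $a_k$ and $a'_k$ each sum to at most one, the right side is $O(H^{-2})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alon and Klartag(2017)]{alon2017}
Alon, N. and Klartag, B. (2017). Optimal compression of approximate inner products and dimension reduction. In \emph{FOCS}. arXiv:1610.00239.

\bibitem[Batson et al.(2012)]{batson2012}
Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41.

\bibitem[Bogdanov et al.(2025)]{bogdanov2025}
Bogdanov, A., Rosen, A., Vafa, N., and Vaikuntanathan, V. (2025). Adaptive robustness of hypergrid Johnson-Lindenstrauss. arXiv:2504.09331.

\bibitem[Boutsidis et al.(2015)]{boutsidis2015}
Boutsidis, C., Garber, D., Karnin, Z., and Liberty, E. (2015). Online principal components analysis. In \emph{SODA}.

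\bibitem[Cooley and Tukey(1965)]{cooley1965}
Cooley, J. W. and Tukey, J. W. (1965). An algorithm for the machine calculation of complex Fourier series. \emph{Mathematics of Computation}, 19.

\bibitem[Hardt and Woodruff(2013)]{hardt2013}
Hardt, M. and Woodruff, D. P. (2013). How robust are linear sketches to adaptive inputs? In \emph{STOC}.

\bibitem[Indyk et al.(2010)]{indyk2010}
Indyk, P., Magen, A., Sidiropoulos, A., and Zouzias, A. (2010). Online embeddings. In \emph{APPROX-RANDOM}.

\bibitem[Jain(2026)]{jain2026}
Jain, V. (2026). The sharp dimension bound in the Johnson--Lindenstrauss lemma. arXiv:2608.13782.

\bibitem[Johnson and Lindenstrauss(1984)]{johnson1984}
Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics}, 26.

\bibitem[Kalton(2003)]{kalton2003}
Kalton, N. J. (2003). A remark on quasi-isometries. \emph{Proceedings of the American Mathematical Society}, 131.

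\bibitem[Kalton and Peck(1979)]{kalton1979}
Kalton, N. J. and Peck, N. T. (1979). Twisted sums of sequence spaces and the three space problem. \emph{Transactions of the American Mathematical Society}, 255.

\bibitem[Kashin and Tzafriri(1993)]{kashin1993}
Kashin, B. and Tzafriri, L. (1993). Some remarks on the restriction of operators to coordinate subspaces. Preprint.

\bibitem[Khot and Moshkovitz(2013)]{khot2013}
Khot, S. and Moshkovitz, D. (2013). NP-hardness of approximately solving linear equations over reals. \emph{SIAM Journal on Computing}, 42.

\bibitem[Kriegeskorte et al.(2008)]{kriegeskorte2008}
Kriegeskorte, N., Mur, M., and Bandettini, P. (2008). Representational similarity analysis: connecting the branches of systems neuroscience. \emph{Frontiers in Systems Neuroscience}, 2.

\bibitem[Larsen and Nelson(2017)]{larsen2017}
Larsen, K. G. and Nelson, J. (2017). Optimality of the Johnson-Lindenstrauss lemma. In \emph{FOCS}. arXiv:1609.02094.

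\bibitem[Lipshutz and Lipshutz(2026)]{lipshutz2026}
Lipshutz, D. and Lipshutz, R. J. (2026). Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170.

\bibitem[Mahabadi et al.(2018)]{mahabadi2018}
Mahabadi, S., Makarychev, K., Makarychev, Y., and Razenshteyn, I. (2018). Nonlinear dimension reduction via outer bi-Lipschitz extensions. In \emph{STOC}. arXiv:1811.03591.

\bibitem[Narayanan and Nelson(2019)]{narayanan2019}
Narayanan, S. and Nelson, J. (2019). Optimal terminal dimensionality reduction in Euclidean space. In \emph{STOC}.

\bibitem[Newman and Rabinovich(2023)]{newman2023}
Newman, I. and Rabinovich, Y. (2023). Online embedding of metrics. arXiv:2303.15945.

\bibitem[OpenAI(2026)]{openai2026}
OpenAI (2026). Polynomial-time unitary synthesis from a Boolean oracle. Preprint dated October 5, 2026, \url{https://github.com/openai/math}.

\bibitem[Pehlevan et al.(2015)]{pehlevan2015}
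Pehlevan, C., Hu, T., and Chklovskii, D. B. (2015). A Hebbian/anti-Hebbian neural network for linear subspace learning: A derivation from multidimensional scaling of streaming data. \emph{Neural Computation}, 27. arXiv:1503.00669.

\bibitem[Pehlevan et al.(2018)]{pehlevan2018}
Pehlevan, C., Sengupta, A. M., and Chklovskii, D. B. (2018). Why do similarity matching objectives lead to Hebbian/anti-Hebbian networks? \emph{Neural Computation}, 30. arXiv:1703.07914.

\end{thebibliography}

\end{document}
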